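# Random Order Online Optimization under Purely Cumulative Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In random order online optimization, an adversary chooses $T$ losses, which are then shuffled and revealed one at a time. Sherman, Koren and Mansour (2021) obtained optimal expected regret when the average loss is strongly convex and each loss is Lipschitz and smooth. We ask whether any bound on the individual losses is needed, and show that none is. If the average loss is $\lambda$-strongly convex and the average squared gradient norm is at most $G^2$ at every point, expected regret $O((G^2/\lambda)\log T)$ is attainable in every dimension. We also obtain the optimal rates for convex averages and for heavy-tailed gradients. For Lipschitz losses, the same method gives the dimension-free bound $O((G^2/\lambda)\log(T/\delta))$ with probability $1-\delta$. Replace-one stability provably does not suffice under our assumptions. We instead give the losses continuous arrival times, and differentiate the learner's decisions with respect to them.

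## 1 Introduction

In online optimization, a learner repeatedly picks a point in a convex set and is then charged by a loss function. Her regret is her total loss minus that of the best fixed point. Garber et al. (2020) showed that when the losses arrive in random order, convexity can be made *cumulative*: it is enough that the average loss be strongly convex.

Sherman et al. (2021) found the optimal rate in this model. For $G$-Lipschitz, $\beta$-smooth losses with a $\lambda$-strongly convex average, on a domain of diameter $D$, their ReservoirSGD has expected regret $O((G^2/\lambda)\log T+\beta^2D^2/\lambda)$. Two of these three assumptions still concern each loss separately. Smoothness makes SGD stable, and Lipschitz continuity turns stability into a bound on the loss of the next arrival.

Neither assumption is needed if the same losses are sampled with replacement. In that case SGD only requires the *average* of the squared gradient norms to be bounded at each point. This allows a loss to have gradient $G\sqrt T$, and allows every loss to be such an outlier somewhere in the domain. We therefore ask:

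> *Can all the assumptions of random order online optimization be made cumulative, at no cost in regret?*

### 1.1 Our results

The answer is yes. Let $f_1,\dots,f_T$ be continuously differentiable, with average $F$.

**Theorem (informal).** *Suppose that $\frac1T\sum_i\|\nabla f_i(w)\|^p\le G^p$ for all $w$, where $p\in(1,2]$ is fixed. The minimax expected regret in random order is as follows.*

| | $p=2$ | $1<p<2$ |
|---|---|---|
| $F$ is $\lambda$-strongly convex | $\Theta\big(\frac{G^2}{\lambda}\log T\big)$ | $\Theta\big(\frac{G^2}{\lambda}T^{2/p-1}\big)$ |
| $F$ is convex | $\Theta(GD\sqrt T)$ | $\Theta(GD\,T^{1/p})$ |

Individual bounds do matter for the tail of the regret, because an outlier may arrive first. Lipschitz continuity alone gives the optimal tail.

**Theorem (informal).** *If each loss is $G$-Lipschitz and $F$ is $\lambda$-strongly convex, regret $O((G^2/\lambda)\log(T/\delta))$ is attainable with probability $1-\delta$. The term $\log(1/\delta)$ is necessary, even for quadratic losses.*

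To our knowledge, the best previous high-probability bound in this setting is $O((dG^2/\lambda^3)\log T)$ in dimension $d$, and it also requires Lipschitz gradients and Hessians (Garber et al., 2020). The dimension-free bounds of Sherman et al. (2021) hold in expectation.

Our algorithm is more expensive than theirs. It stores past losses and evaluates polynomially many of their gradients, whereas ReservoirSGD evaluates one gradient per round.

### 1.2 Overview of techniques

A stability argument compares the decisions made with and without $f_i$, and integrates $\nabla f_i$ along the segment between them. The segment depends on $i$. A cumulative assumption, however, controls the gradients only when they are evaluated at a common point. Section 3.1 shows that this mismatch can cost $T^{1/4}$ regret.

We give each loss an independent uniform arrival time $\tau_i$, and make the decision $w$ a differentiable function of $\tau$. Integration by parts expresses the generalization gap through the terms $\langle\nabla f_i(w(\tau)),\partial_iw(\tau)\rangle$. All gradients are now evaluated at the same point. To make the derivatives small, we average SGD over subsamples in which each loss has an inclusion probability that varies smoothly with its arrival time.

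For the tail, we shift each arrival time in proportion to the loss it would cause. Stability makes this map of the cube injective on a set of high probability. Its Jacobian therefore integrates to at most one over that set, which gives an exponential moment bound for the gap.

### 1.3 Related work

The closest work is Sherman et al. (2021). From it we take the decomposition of regret into optimization error and generalization gap, and the idea of simulating independent samples by repeating past losses.

Sachs et al. (2022) and Chen et al. (2023) give variance-dependent bounds in random order. They assume smoothness, together with convexity of each loss or of each round's conditionally expected loss. Dong and Yoshida (2023) and Sakaue and Yoshida (2026) treat bounded losses through average sensitivity in total variation. Bernasconi et al. (2025) adapt i.i.d. algorithms to random order for finite action sets.

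Soloff et al. (2024) prove that bagging stabilizes any algorithm with bounded outputs in a Hilbert space. The derivative bound in Lemma 3 is a differential version of their theorem. The high-probability generalization bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) assume uniform stability, whereas we control only a sum of squared influences.

Several tools are classical. Continuous arrival times are standard in secretary problems, and integration by parts in arrival times appears in Carlen and Pardoux (1990). Deriving exponential moments from a Jacobian is familiar on Gaussian space (Üstünel and Zakai, 2000). Lemma 4 adapts known analyses of weighted and clipped SGD (Lacoste-Julien et al., 2012; Harvey et al., 2019; Zhang et al., 2020). Lemma 5 is an inequality of the type studied by Carlen et al. (2006).

## 2 Setup: Random Order with Arrival Times

Let $T\ge2$, and let $W\subset\mathbb R^d$ be compact and convex with diameter $D$. The losses $f_1,\dots,f_T$ are continuously differentiable near $W$. Write
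$$F=\frac1T\sum_if_i,\qquad w^*\in\arg\min_WF,\qquad \Delta=F-F(w^*),\qquad h_i=f_i-f_i(w^*).$$
For a uniformly random permutation $\sigma$, the learner plays $w_t\in W$ and then receives $f_{\sigma(t)}$. She knows $T$ and the problem parameters, and may query gradients of the losses she has received. Her realized regret is $\mathrm{Reg}=\sum_th_{\sigma(t)}(w_t)$.

**Assumption 1 (Cumulative gradient bound).** For some $p\in(1,2]$ and all $w\in W$, we have $\frac1T\sum_i\|\nabla f_i(w)\|^p\le G^p$.

**Assumption 2 (Cumulative convexity).** $F$ is $\lambda$-strongly convex on $W$, where $\lambda\ge0$.

Both assumptions are in force throughout, and we put $\gamma=1-1/p\le1/2$. The *Lipschitz case* means that $p=2$ and $\|\nabla f_i\|\le G$ on $W$ for every $i$. Assumption 1 gives $\|\nabla F\|\le G$, so for $\lambda>0$,
$$\frac\lambda2\|w-w^*\|^2\le\Delta(w)\le\frac{G^2}{2\lambda}\qquad(w\in W).\tag{1}$$

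Before the game, the learner draws $T$ independent uniform points of $[0,1]$ and assigns the $t$-th smallest to round $t$. Let $\tau_i$ be the time of the round in which $f_i$ arrives. Since $\sigma$ is uniform, $\tau$ is uniform on $[0,1]^T$. Let $\mathcal F_s$ be the $\sigma$-field generated by $(\min\{\tau_i,s\})_{i\le T}$.

Fix $0<s\le1/2$. Suppose an $\mathcal F_s$-measurable decision $w(\tau)$ is played throughout the window $(s,2s]$. Define its regret and its generalization gap by
$$R=\sum_{i:\,s<\tau_i\le2s}h_i(w),\qquad Y=\sum_{i=1}^T\big(s-\mathbf 1\{\tau_i\le s\}\big)h_i(w).$$
Given $\mathcal F_s$, each remaining loss falls in the window independently with probability $s/(1-s)$. As $\sum_ih_i=T\Delta$,
$$\mathbb E[R\mid\mathcal F_s]=sT\,\Delta(w)+\frac{s}{1-s}\,Y.\tag{2}$$

## 3 Stability and Generalization in the Arrival Times

### 3.1 Recap: Replace-one stability and its limits

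Consider an algorithm whose output after $m$ losses has excess loss $O(1/m)$ on $F$, and moves by $O(1/m)$ when one loss is replaced. For Lipschitz losses, Lemma 1 of Sherman et al. (2021) shows that it has logarithmic regret. This implication fails under Assumption 1.

**Proposition 1.** *There is an instance with $p=2$, $\lambda=1$ and $G=21$ on which SGD with step sizes $1/t$, started at $0$, has the following properties in every order. After $m$ steps, its iterate has $\Delta\le1/(2m)$ and moves by at most $\sqrt2/m$ when one loss is replaced. Nevertheless, $\mathrm{Reg}\ge T^{1/4}/4$. Averaging SGD over all subsamples of a given size does not change its iterates.*

The proof is in Appendix A.

### 3.2 Arrival-time stability and generalization

Write $\partial_i=\partial/\partial\tau_i$.

**Definition 1 (Arrival-time stability).** Let $\Lambda>0$, and let $V:[0,1]^T\to[0,\infty)$ be continuous. A $C^1$ map $w:[0,1]^T\to W$ is *$(\Lambda,V)$-stable* if, for all $\tau,\tau'$,

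- **(S1)** $\|w(\tau)-w^*\|^2\le V(\tau)$;
- **(S2)** $\sum_i\|\partial_iw(\tau)\|^2\le\Lambda^2V(\tau)$;
- **(S3)** $\|w(\tau)-w(\tau')\|\le\Lambda\max\{V(\tau),V(\tau')\}^{1/2}\,\|\tau-\tau'\|$.

The next two proofs use the function $k(t)=st-\min\{t,s\}$. It satisfies
$$k(0)=k(1)=0,\qquad |k|\le s(1-s),\qquad k'(t)=s-\mathbf 1\{t\le s\}\quad(t\ne s).$$

**Lemma 1.** *If $w$ is $(\Lambda,V)$-stable, then $\mathbb EY\le s(1-s)\,\Lambda GT^{1/p}\sqrt{\mathbb EV}$.*

*Proof.* As a function of $\tau_i$, the product $k(\tau_i)h_i(w(\tau))$ is Lipschitz and vanishes at $0$ and $1$. Its derivative therefore integrates to zero. Summing over $i$ gives
$$\mathbb EY=-\,\mathbb E\sum_ik(\tau_i)\,\big\langle\nabla f_i(w(\tau)),\,\partial_iw(\tau)\big\rangle .$$
By Hölder's inequality, the sum is at most
$$s(1-s)\Big(\sum_i\|\nabla f_i(w(\tau))\|^p\Big)^{1/p}\Big(\sum_i\|\partial_iw(\tau)\|^{1/\gamma}\Big)^{\gamma}$$
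in absolute value. The middle factor is at most $GT^{1/p}$ by Assumption 1. Since $1/\gamma\ge2$, the last factor is at most $\Lambda\sqrt{V(\tau)}$ by (S2). Jensen's inequality completes the proof. ∎

For a fixed decision, $Y$ is a sum of independent centered terms. The next lemma gives a comparable tail bound for a stable decision.

**Lemma 2.** *In the Lipschitz case, let $w$ be $(\Lambda,V)$-stable with $2s\Lambda\sqrt T\ge1$. For all $r,x>0$,*
$$\Pr\Big(V\le r^2\ \text{ and }\ Y>Gr\sqrt T\Big(\frac1{4s\Lambda}+4s\Lambda x\Big)\Big)\le2e^{-x}.$$

*Proof.* Let $\Omega=\{\tau:V(\tau)\le r^2\}$ and $\theta=(4s\Lambda Gr\sqrt T)^{-1}$. Define a Lipschitz map $\Phi$ on the cube by
$$\Phi_i(\tau)=\tau_i+c_i(\tau)k(\tau_i),\qquad c_i(\tau)=\theta h_i(w(\tau)).$$
On $\Omega$, (S1) gives $|c_i|\le\theta Gr\le1/2$. For any constant $|c|\le1/2$, the function $t\mapsto t+ck(t)$ fixes $0$ and $1$ and has slope at least $1/2$. Hence $\Phi(\Omega)\subseteq[0,1]^T$.

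*Injectivity.* Suppose $\tau,\tau'\in\Omega$ and $\Phi(\tau)=\Phi(\tau')$. The slope bound, applied with $c=c_i(\tau)$, gives
$$\tfrac12|\tau_i-\tau_i'|\le|c_i(\tau)-c_i(\tau')|\,|k(\tau_i')|\le\theta sG\,\|w(\tau)-w(\tau')\|.$$
Summing squares and applying (S3),
$$\|\tau-\tau'\|\le2\theta sG\sqrt T\,\Lambda r\,\|\tau-\tau'\|=\tfrac12\|\tau-\tau'\|.$$
Thus $\Phi$ is injective on $\Omega$, and the change of variables formula for Lipschitz maps gives
$$\int_\Omega|\det D\Phi|=\operatorname{vol}\Phi(\Omega)\le1.\tag{3}$$

*The Jacobian.* Almost everywhere on $\Omega$ we have $D\Phi=A+\theta PQ$. Here $A=\operatorname{diag}(1+c_ik'(\tau_i))$, the matrix $P$ has rows $k(\tau_i)\nabla f_i(w)^{\mathsf T}$, and $Q$ has columns $\partial_iw$. These satisfy
$$\|A^{-1}\|_{\rm op}\le2,\qquad\|P\|_F\le sG\sqrt T,\qquad\|Q\|_F\le\Lambda r.$$
So $M=\theta A^{-1}PQ$ has nuclear norm at most $1/2$. By Weyl's inequality, its eigenvalues $\nu_l$ satisfy $\sum_l|\nu_l|\le1/2$. Therefore $|\det(I+M)|\ge\prod_l(1-|\nu_l|)\ge1/2$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
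$$|\det D\Phi|\ge\tfrac12\det A\ge\tfrac12\exp\big(\theta Y-\theta^2TG^2r^2\big).$$

By (3), $\mathbb E[\mathbf 1_\Omega\exp(\theta Y-\theta^2TG^2r^2)]\le2$. Markov's inequality now bounds the probability of $\Omega\cap\{Y>\theta TG^2r^2+x/\theta\}$ by $2e^{-x}$. This is the stated event. ∎

### 3.3 Stability of soft bagging

For an integer $K\ge1$, define the $C^1$ function
$$\varphi(t)=\frac1K\sin^2\!\Big(\frac{2\pi t}{s}\Big)\,\mathbf 1\{s/2\le t\le s\}.$$
Given $\tau$, an *$(s,K)$-bag* $B\subseteq[T]$ contains each $i$ independently with probability $\varphi(\tau_i)$. Unconditionally, it contains each $i$ independently with probability $\int_0^1\varphi=s/(4K)$.

**Lemma 3.** *Let $a$ be any map from subsets of $[T]$ to $W$, and let $B$ be an $(s,K)$-bag. Then $w(\tau)=\mathbb E[a(B)\mid\tau]$ is $\mathcal F_s$-measurable and $(\Lambda,V)$-stable, with*
$$\Lambda=\frac{4\pi}{s\sqrt K},\qquad V(\tau)=\mathbb E\big[\|a(B)-w^*\|^2\,\big|\,\tau\big].$$

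*Proof.* Both $w$ and $V$ are polynomials in the numbers $\varphi(\tau_i)$, so they are $C^1$ and $\mathcal F_s$-measurable. Property (S1) is Jensen's inequality. Wherever $0<\varphi<1$,
$$\frac{\varphi'(t)^2}{\varphi(t)(1-\varphi(t))}=\Lambda^2\,\frac{\cos^2(2\pi t/s)}{1-\varphi(t)}\le\Lambda^2,\tag{4}$$
and elsewhere $\varphi'=0$.

For (S2), put
$$S_i=\frac{\varphi'(\tau_i)\,\big(\mathbf 1\{i\in B\}-\varphi(\tau_i)\big)}{\varphi(\tau_i)(1-\varphi(\tau_i))},$$
with $S_i=0$ when the denominator vanishes. Differentiating the law of $B$ gives $\partial_iw=\mathbb E[(a(B)-w^*)S_i\mid\tau]$. Given $\tau$, the $S_i$ are independent and centered, with variances at most $\Lambda^2$ by (4). Bessel's inequality, applied to each coordinate of $a(B)-w^*$, gives (S2).

For (S3), let $P_\tau$ be the conditional law of $B$. By (4), the curve $t\mapsto(\sqrt{\varphi(t)},\sqrt{1-\varphi(t)})$ is $\Lambda/2$-Lipschitz. Squared Hellinger distance is subadditive over products, so $\|\sqrt{P_\tau}-\sqrt{P_{\tau'}}\|_2\le\frac\Lambda2\|\tau-\tau'\|$. Finally, Cauchy–Schwarz gives
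$$\|w(\tau)-w(\tau')\|\le\sum_B|P_\tau(B)-P_{\tau'}(B)|\,\|a(B)-w^*\|\le\big\|\sqrt{P_\tau}-\sqrt{P_{\tau'}}\big\|_2\Big(\sqrt{V(\tau)}+\sqrt{V(\tau')}\Big),$$
which implies (S3). ∎

## 4 Bagged SGD for Random Order Online Optimization

Fix $x_1\in W$. For a set $B\subseteq[T]$ and $\alpha\in(0,1)$, the procedure $\mathrm{SGD}(B,\alpha)$ is as follows.

1. Repeat each loss of $B$ an independent number of times, drawn from the Poisson law of mean $-\ln(1-\alpha)$ conditioned to be positive. Shuffle the resulting list, and let $N$ be its length. If $N=0$, return $x_1$.
2. Run projected SGD along the list from $x_1$, clipping gradients to norm at most $GN^{1/p}$. Use step sizes $\eta_t=4/(\lambda(t+1))$ if $\lambda>0$, and $\eta_t=D/(GN^{1/p})$ if $\lambda=0$.
3. Return the average $\bar x$ of $x_1,\dots,x_N$, with weights proportional to $t$ if $\lambda>0$, and equal weights if $\lambda=0$.

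The following guarantee is proved in Appendix B.

**Lemma 4.** *Let $B$ contain each $i$ independently with probability $\alpha$. Let $n=\alpha T$ and $\bar x=\mathrm{SGD}(B,\alpha)$.*

1. *If $\lambda>0$, then $\mathbb E\Delta(\bar x)\le10(G^2/\lambda)\,n^{-2\gamma}$.*
2. *If $\lambda=0$, then $\mathbb E\Delta(\bar x)\le3GD\,n^{-\gamma}$.*
3. *In the Lipschitz case with $\lambda>0$, we have $\mathbb E\exp\big(\lambda n\Delta(\bar x)/(8G^2)\big)\le4$.*

Let $J=\lfloor\log_2T\rfloor$ and $s_j=2^{-j}$, so that $1\le s_JT<2$.

> **Algorithm 1: SoftBagSGD**
>
> **Input:** positive integers $K_1,\dots,K_J$.
>
> 1. Draw the times of the rounds. Play $x_1$ during $[0,s_J]$.
> 2. For $j=J,\dots,1$, play during $(s_j,2s_j]$ the point
> $$u_j=\mathbb E\big[\mathrm{SGD}\big(B_j,\ s_j/(4K_j)\big)\,\big|\,\tau\big],$$
> where $B_j$ is an $(s_j,K_j)$-bag.

The point $u_j$ depends only on the losses received by time $s_j$ and their arrival times. Section 4.3 replaces the expectation by a finite average.

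Let $a_j(B)$ be the mean output of $\mathrm{SGD}(B,s_j/(4K_j))$ for a fixed $B$. By convexity, Lemma 4 holds with $a_j(B_j)$ in place of $\bar x$ and with $n_j=s_jT/(4K_j)$. Let $R_j,Y_j,V_j$ be the quantities associated with $u_j$ in Section 2 and Lemma 3. Put $\Delta_j=\mathbb E[\Delta(a_j(B_j))\mid\tau]$. Then
$$\Delta(u_j)\le\Delta_j,\qquad V_j\le D^2,\qquad \lambda V_j\le2\Delta_j.\tag{5}$$

### 4.1 Expected regret

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with all $K_j=1$ satisfies*
$$\mathbb E\,\mathrm{Reg}\le\begin{cases}(G^2/\lambda)(40\log_2T+280)&\text{if }\lambda>0,\ p=2,\\[2pt] C_p\,(G^2/\lambda)\,T^{2/p-1}&\text{if }\lambda>0,\ p<2,\\[2pt] 30\,GD\,T^{1/p}&\text{if }\lambda=0,\end{cases}$$
*where $C_p$ depends only on $p$.*

*Proof.* The initial window costs $s_JT\Delta(x_1)$ in expectation. This is at most $2GD$, and at most $G^2/\lambda$ when $\lambda>0$. For the other windows, (2) and Lemmas 1 and 3 give
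$$\mathbb ER_j\le s_jT\,\mathbb E\Delta_j+4\pi s_jGT^{1/p}\sqrt{\mathbb EV_j}.\tag{6}$$

If $\lambda>0$, Lemma 4 and (5) give
$$\mathbb E\Delta_j\le40\frac{G^2}{\lambda}(s_jT)^{-2\gamma},\qquad \mathbb EV_j\le80\frac{G^2}{\lambda^2}(s_jT)^{-2\gamma}.$$
Substituting into (6),
$$\mathbb ER_j\le\frac{G^2}{\lambda}\,T^{2/p-1}\Big(40\,s_j^{2/p-1}+113\,s_j^{1/p}\Big).$$
We have $\sum_js_j^{1/p}\le\sum_j2^{-j/2}<2.42$. The sum $\sum_js_j^{2/p-1}$ equals $J$ for $p=2$, and is bounded in terms of $p$ otherwise. This proves the first two bounds.

If $\lambda=0$, then $\mathbb E\Delta_j\le6GD(s_jT)^{-\gamma}$ and $V_j\le D^2$. So (6) gives $\mathbb ER_j\le GDT^{1/p}(6s_j^{1/p}+4\pi s_j)$. Summing over $j$ proves the third bound. ∎

### 4.2 High-probability regret

A union bound on the optimization errors of the windows would give $\log T\cdot\log(1/\delta)$. To avoid this product, we use the fact that disjoint bags behave almost independently. The proof is in Appendix B.

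**Lemma 5.** *Form sets $B_1,\dots,B_m$ by assigning each $i\in[T]$, independently, to at most one of them. For positive functions $g_1,\dots,g_m$,*
$$\mathbb E\prod_lg_l(B_l)\le\prod_l\big(\mathbb E\,g_l(B_l)^2\big)^{1/2}.$$

**Theorem 2.** *Consider the Lipschitz case with $\lambda>0$. Let $\delta\in(0,1)$, $L=\ln(5/\delta)$ and $K_j=\lceil L\sqrt{s_j}\,\rceil$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\,\frac{G^2}{\lambda}\log\frac T\delta,$$
*where $C$ is a universal constant.*

*Proof.* Write $H=G^2/\lambda$. By (1), $|h_i|\le H$ on $W$, so $\mathrm{Reg}\le HT$. We may therefore assume $L\le T$, which gives $K_j\le T$.

*Step 1: the initial window.* The number $N_0$ of arrivals in $[0,s_J]$ is binomial with mean at most $2$, so $\mathbb Ee^{N_0}\le e^4$. Except with probability $e^{-L}$, these rounds cost at most $H(L+4)$.

*Step 2: optimization error.* Let $\varphi_j$ be the inclusion function of an $(s_j,K_j)$-bag. The $\varphi_j$ are positive on disjoint sets, so $\sum_jK_j\varphi_j\le1$. Given $\tau$, we can thus form disjoint bags $B_{j,l}$, for $j\le J$ and $l\le K_j$, by independently assigning each $i$ to $B_{j,l}$ with probability $\varphi_j(\tau_i)$. Each $B_{j,l}$ is an $(s_j,K_j)$-bag. The assignments are also independent across $i$ unconditionally.

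For any $I\subseteq[J]$, apply Jensen's inequality given $\tau$, then Lemma 5, then part 3 of Lemma 4:
$$\mathbb E\exp\Big(\sum_{j\in I}\frac{s_jT\Delta_j}{64H}\Big)\le\mathbb E\prod_{j\in I}\prod_{l\le K_j}\exp\Big(\frac{n_j\Delta(a_j(B_{j,l}))}{16H}\Big)\le2^{\sum_{j\in I}K_j}.\tag{7}$$
Take $I=[J]$, and note that $\sum_jK_j\le J+3L$. Except with probability $e^{-L}$,
$$\sum_js_jT\Delta_j\le64H(J+4L).\tag{8}$$

*Step 3: generalization gap.* Let $L_j=L+j$, so that $K_j\le L_j\le(1+j)L$. By (7) with $I=\{j\}$ and by (5), except with probability $e^{-L_j}$,
$$V_j\le r_j^2,\qquad\text{where } r_j=\frac{16G}{\lambda}\sqrt{\frac{L_j}{s_jT}}.$$
Apply Lemma 2 with $r=r_j$, $x=L_j$ and $s_j\Lambda=4\pi/\sqrt{K_j}$. Its hypothesis holds because $K_j\le T$. Except with total probability $3e^{-L_j}$,
$$Y_j\le Gr_j\sqrt T\Big(\frac{\sqrt{K_j}}{16\pi}+\frac{16\pi L_j}{\sqrt{K_j}}\Big)\le816\,H\,\frac{L_j^{3/2}}{\sqrt{s_jK_j}}.$$
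The failure probabilities sum to less than $2e^{-L}$. Outside these events, $K_j\ge L\sqrt{s_j}$ gives
$$\sum_j\frac{s_j}{1-s_j}Y_j\le1632\,HL\sum_{j\ge1}2^{-j/4}(1+j)^{3/2}=O(HL).\tag{9}$$

*Step 4: fluctuations within windows.* Let $\bar R_j=\mathbb E[R_j\mid\mathcal F_{s_j}]$. By (S1) and (5), $\sum_ih_i(u_j)^2\le TG^2V_j\le2TH\Delta_j$. The remaining losses fall in window $j$ independently, each with probability at most $2s_j$. Since $e^y-1\le y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{R_j/H}\,\big|\,\mathcal F_{s_j}\big]\le\exp\big((\bar R_j+4s_jT\Delta_j)/H\big).$$
Iterate this over the windows in time order and apply Markov's inequality. Except with probability $e^{-L}$,
$$\sum_jR_j\le HL+\sum_j(\bar R_j+4s_jT\Delta_j)\le HL+5\sum_js_jT\Delta_j+\sum_j\frac{s_j}{1-s_j}Y_j,$$
where the second inequality uses (2) and (5).

Together with Step 1, (8) and (9), this gives $\mathrm{Reg}=O(H(J+L))$. The total failure probability is at most $5e^{-L}=\delta$. ∎

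With all $K_j=1$, the same proof gives $O((G^2/\lambda)(\log T+\log^{3/2}(1/\delta)))$ for every $\delta$, without tuning the algorithm to $\delta$.

### 4.3 Finite averages

Replace $u_j$ by the average $\hat u_j$ of $m$ runs of SGD on fresh bags, drawn independently given $\tau$. Assumption 1 gives $\sum_i\|\nabla f_i\|\le TG$ pointwise. Integrating along a segment,
$$\sum_i|f_i(\hat u_j)-f_i(u_j)|\le TG\,\|\hat u_j-u_j\|.\tag{10}$$

For Theorem 1, take $m=T$. Then $\mathbb E\|\hat u_j-u_j\|^2\le v_j/T$, where $v_j=\mathbb E\|\bar x-w^*\|^2$ for a single run. Each remaining loss falls in window $j$ with probability at most $2s_j$, so the expected extra regret is at most $2s_jG\sqrt{Tv_j}$. The bounds we used for $\mathbb EV_j$ also hold for $v_j$. Hence only the constants in Theorem 1 change, and the expected total number of gradient evaluations is $O(T^2)$.

For Theorem 2, take $m=T^3$. By McDiarmid's inequality, $\|\hat u_j-u_j\|\le DT^{-3/2}(1+\sqrt{L_j})$ except with probability $e^{-L_j}$. By (1), $D\le2G/\lambda$. So (10) adds $O((G^2/\lambda)\sqrt L)$ to the regret, and the failure probability grows by at most $e^{-L}$. Theorem 2 therefore holds with $L=\ln(6/\delta)$. We have not optimized these costs.

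### 4.4 Lower bounds

Hazan and Kale (2014) show that every algorithm has expected regret $\Omega((G^2/\lambda)\log T)$ on some i.i.d. sequence of $G$-Lipschitz, $\lambda$-strongly convex losses. Conditioned on its multiset, such a sequence is in random order. So the first bound of Theorem 1 is optimal. The remaining cases are proved in Appendix A.

**Proposition 2.** *For every algorithm, there are instances with the following properties.*

1. *Under Assumptions 1 and 2, $\mathbb E\,\mathrm{Reg}\ge GDT^{1/p}/2$ for $\lambda=0$, and $\mathbb E\,\mathrm{Reg}\ge G^2T^{2/p-1}/(8\lambda)$ for $\lambda>0$.*
2. *For even $T$ and any integer $1\le m\le T/4$, the losses are $8$-Lipschitz quadratics, $\lambda=1$, and $\Pr(\mathrm{Reg}\ge m/8)\ge4^{-m}/7$.*
3. *Assumptions 1 and 2 hold with $p=2$, $G=3$ and $\lambda=1$, and $\Pr(\mathrm{Reg}\ge\sqrt T/2)\ge1/(2T)$.*

Part 2 shows that Theorem 2 is tight for $e^{-T}\le\delta\le1/T$. Part 3 shows that its Lipschitz hypothesis cannot be replaced by Assumption 1.

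## A Lower bound proofs

*Proof of Proposition 1.* Let $W$ be the unit ball of $\mathbb R^T$. On $[0,1]$, let $\rho(y)=\sin^2(\pi y/2)$ and $b(y)=\sin(\pi y)$. Extend both to $\mathbb R$ by their endpoint values, so that $\rho'=(\pi/2)b$. Define
$$S(w)=\sum_lb(Tw_l)^2,\qquad \psi_i(w)=-T^{-3/4}\rho(Tw_i)\Big(1-\frac{S(w)}{\sqrt T}\Big)_+^2,$$
$$f_i(w)=\tfrac12\|w-e_i\|^2+\psi_i(w)-\frac1T\sum_l\psi_l(w).$$
These losses are $C^1$, and $F(w)=\frac1{2T}\sum_i\|w-e_i\|^2$ is $1$-strongly convex.

We have $\|\nabla S\|^2\le4\pi^2T^2S$, and all the $\nabla\psi_i$ vanish where $S\ge\sqrt T$. Elsewhere, the product rule gives
$$\sum_i\|\nabla\psi_i\|^2\le2T^{-3/2}\Big(\frac{\pi^2}{4}T^2S+4\|\nabla S\|^2\Big)\le33\pi^2T.$$
Subtracting the mean gradient does not increase this sum. So Assumption 1 holds with $G=2+\pi\sqrt{33}<21$.

At a point whose coordinates are all either $0$ or at least $1/T$, we have $S=0$ and $\nabla\psi_i=0$ for every $i$. By induction, the iterate after $m$ steps is the mean of the $m$ vectors $e_i$ received. It has $\Delta=\frac12(\frac1m-\frac1T)$, and the claims about replacement and subsampling are immediate.

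In round $m+1$, the new index $i$ has $w_i=0$. Its loss is therefore at least $\frac12+T^{-3/4}m/T$. Since $F(w^*)\le F(0)=\frac12$, the regret is at least $T^{-3/4}(T-1)/2\ge T^{1/4}/4$. ∎

*Proof of Proposition 2.* In each part we use a random instance. Some realization of it then satisfies the claim. Let $\xi$ be a uniform sign.

*Part 1.* For $\lambda=0$, take $W=[-D/2,D/2]$. One loss is $\xi GT^{1/p}w$, and the others vanish. The learner has no information about $\xi$ before paying this loss, so her expected total is zero. The optimum is $-GDT^{1/p}/2$.

For $\lambda>0$, take $W=[-G/(2\lambda),G/(2\lambda)]$. Let every loss be $\lambda w^2/2$, and add $\xi GT^{1/p}w/2$ to one of them. Assumption 1 follows from Minkowski's inequality. The learner's expected total is nonnegative, and the optimum is $-G^2T^{2/p-1}/(8\lambda)$.

*Part 2.* Let $W$ be the unit ball in dimension $d=2^m$, and let $v$ be uniform in $[d]$. Independently $T/2$ times, draw $\varepsilon\in\{0,1\}^d$ uniformly subject to $\varepsilon_v=1$, and include the two losses
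$$-\sum_l\varepsilon_lw_l^2\qquad\text{and}\qquad\sum_l\varepsilon_lw_l^2-2w_v+\|w-e_v\|^2 .$$
They are $8$-Lipschitz, and $F$ is $1$-strongly convex. Every loss is minimized over $W$ at $e_v$, so every round has nonnegative regret.

With probability at least $4^{-m}$, the first $m$ losses are all of the first kind. Condition on this event, and let $w$ be the decision in a round $t\le m$. Given $v$, the previous vectors $\varepsilon$ have density at most $2^{t-1}$ with respect to fully uniform ones. Averaging over $v$ gives $\mathbb Ew_v^2\le2^{t-1}/d\le1/2$. The expected regret of the round is thus at least $\frac12-\frac12\mathbb Ew_v^2\ge\frac14$.

The regret of the first $m$ rounds lies in $[0,m]$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/7$.

*Part 3.* On $[-1,1]$, let every loss be $(w-\xi)^2/2$, and multiply one of them by $\sqrt T$. The mean squared gradient is at most $8$, and every round has nonnegative regret. With probability at least $1/(2T)$, the large loss arrives first and the first decision is at distance at least $1$ from $\xi$. ∎

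## B Auxiliary lemmas

*Proof of Lemma 4.* The multiplicities of the $T$ losses in the list are independent Poisson variables of mean $-\ln(1-\alpha)\ge\alpha$. So $N$ is Poisson with mean at least $n$, and given $N$ the list is an i.i.d. uniform sample. In particular, $\mathbb E(N+1)^{-1}\le1/n$. By Jensen's inequality,
$$\mathbb E(N+1)^{-c}\le n^{-c}\qquad(0<c\le1).\tag{11}$$

Condition on a value $N\ge1$. Let $g_t$ be the clipped gradient, let $\mathbb E_t$ denote expectation given the earlier steps, and put $b=GN^{-\gamma}$. For the clipping level $M=GN^{1/p}$, Assumption 1 gives
$$\|\mathbb E_tg_t-\nabla F(x_t)\|\le G^pM^{1-p}=b,\qquad\mathbb E_t\|g_t\|^2\le G^pM^{2-p}=Nb^2.$$
Write $d_t=\|x_t-w^*\|$ and $\zeta_t=\langle\nabla F(x_t)-g_t,\,x_t-w^*\rangle$, so that $\mathbb E_t\zeta_t\le bd_t$. Assumption 2 and nonexpansiveness of the projection give
$$\Delta(x_t)\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}-\frac\lambda2d_t^2+\frac{\eta_t}2\|g_t\|^2+\zeta_t.\tag{12}$$

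*Part 1.* Multiply (12) by $t$ and sum. The terms $\frac\lambda8\big(t(t-1)d_t^2-t(t+1)d_{t+1}^2\big)$ telescope, leaving
$$\frac{N(N+1)}2\Delta(\bar x)\le\frac2\lambda\sum_t\|g_t\|^2+\sum_tt\Big(\zeta_t-\frac\lambda4d_t^2\Big).\tag{13}$$
Since $bd_t-\lambda d_t^2/4\le b^2/\lambda$, we get
$$\mathbb E[\Delta(\bar x)\mid N]\le5b^2/\lambda\le10(G^2/\lambda)(N+1)^{-2\gamma}.$$
The last bound also holds for $N=0$, by (1). Now apply (11).

*Part 2.* Averaging (12) with $\eta_t=D/(Nb)$ gives $\mathbb E[\Delta(\bar x)\mid N]\le2bD\le3GD(N+1)^{-\gamma}$. The last bound also holds for $N=0$. Apply (11).

*Part 3.* Clipping is now inactive. So $\zeta_t$ is conditionally centered and lies in an interval of length $2Gd_t$. For $\theta=\lambda/(2G^2N)$, Hoeffding's lemma gives
$$\mathbb E_te^{\theta t\zeta_t}\le e^{\theta^2t^2G^2d_t^2/2}\le e^{\theta t\lambda d_t^2/4}.$$
Let $X=\lambda\Delta(\bar x)/(4G^2)$, which lies in $[0,1/8]$ by (1). Multiplying (13) by $\theta$ and exponentiating shows that $\mathbb E[e^{(N+1)X}\mid N]\le e$. The Chernoff bound gives $\Pr(N<n/2)\le e^{-n/8}$. Hence
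$$\mathbb Ee^{nX/2}\le e+e^{n/16}e^{-n/8}\le4,$$
as claimed. ∎

*Proof of Lemma 5.* First let $T=1$. Rescale so that $g_l(\emptyset)=1$, and put $y_l=\mathbb Eg_l(B_l)^2-1>-1$. At most one set is nonempty, so for every $I\subseteq[m]$,
$$\mathbb E\prod_{l\in I}g_l(B_l)^2=1+\sum_{l\in I}y_l.$$
If the $y_l$ with $l\in I$ all have the same sign, the right side is at most $\prod_{l\in I}(1+y_l)$. Split $[m]$ according to the sign of $y_l$, and apply Cauchy–Schwarz to the two resulting products. This proves the case $T=1$.

For general $T$, condition on the assignments of $1,\dots,T-1$ and apply this case to the last element. Each $g_l$ is replaced by its conditional $L^2$ norm, which is a positive function of $B_l\cap[T-1]$ alone. Induction on $T$ completes the proof. ∎
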